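# Scheduling and Clustering Speed Up Subtraction-Free Linear PageRank Algorithms by Less Than a Factor of Four in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed PageRank algorithms of Suzuki and Ishii use only additions and multiplications by nonnegative constants. They seek speed by choosing which pages update and by inverting the matrices of page groups offline. We bound how much all such devices can gain. Our model contains every linear algorithm with nonnegative coefficients that is designed with unlimited offline access to the web graph, but without knowledge of the personalization vector. Its cost is the number of terms in its weighted sums. Fix the teleportation parameter $m$. On almost all regular webs of sufficiently large constant degree, and on an explicit family, no such algorithm is four times as fast as the synchronous iteration. This holds for all $\ell_1$ accuracies between a small constant and $n^{-c}$, where $n$ is the number of pages and $c>0$ is a constant. For $m=0.15$, the gain is below 3.81. On the same webs, with the error averaged over source pages, a two-way sweep over outgoing links gains a factor above 2.90, and this factor tends to three as $m\to0$. The exact constant remains open.

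## I. Introduction

PageRank ranks web pages by solving a linear system whose matrix is given by the hyperlinks. Suzuki and Ishii [15] expand the solution in a Neumann series and collect its terms by distributed algorithms in which the states increase monotonically. Their synchronous algorithm uses every link once per step and reduces the error by the factor $1-m$, where $m$ is the teleportation parameter. It reaches error $\varepsilon$ in about

$$
S_0(\varepsilon):=|\mathcal E|\,\frac{\ln(1/\varepsilon)}{\ln\bigl(1/(1-m)\bigr)} \tag{1}
$$

operations, where $|\mathcal E|$ is the number of links.

Two ways to do better are proposed in [15]. The updating pages may be selected in any fair manner. The pages may also be clustered, so that a group performs infinitely many internal updates at once through an inverse matrix computed offline. Both help in simulations, and the analysis of their speed is left for future work.

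Page selection has been studied for the closely related push methods [1], [2], [17]. A classical limit is due to Varga [16]: for a symmetric nonnegative Jacobi matrix, no ordering makes the Gauss–Seidel method more than twice as fast as the Jacobi method. That bound does not cover precomputed matrices, which can replace many steps by one. Lower bounds on queries [8], [11] and on communication rounds [14] rest on the algorithm's ignorance of the graph, which offline computation removes. Nearly linear time solvers are known for general webs [6], but they use subtraction and carry polylogarithmic factors in the number $n$ of pages.

In this paper, we treat scheduling, clustering and every other use of precomputed nonnegative coefficients together. The input is the personalization vector. The algorithm is an arbitrary linear circuit with nonnegative weights, and it need not respect the link structure. For fixed $m$, we prove the following for almost all regular webs of large constant degree, and for an explicit family, when $n^{-c}\le\varepsilon\le\varepsilon_0$.

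First, every such algorithm needs more than $S_0(\varepsilon)/4$ operations. The simplest algorithm in [15] is thus within a factor of four of optimal on these webs. At the smallest accuracy, the bound is of order $n\log n$ although the web has $O(n)$ links. We know of no earlier superlinear bound for this problem that allows unlimited preprocessing.

Second, the number four cannot be replaced, for all $m$, by any number below three. This follows from the analysis of a monotone distributed algorithm that communicates only over outgoing links.

Third, the lower bound also holds for the number of messages sent over outgoing links by linear algorithms with coefficients of either sign, provided that they run for at most a small multiple of $\log n$ rounds.

The circuit model is standard; see [12]. A proof in this model must use the absence of feedback, since the PageRank equation is itself a feedback network of size $|\mathcal E|+O(n)$. The closest earlier arguments are those of Eppstein [9] and of Hu and Kozma [10] for shortest paths. They show that a fixed list of edge relaxations must be long in order to contain the paths of a graph as subsequences. Our proof has two further ingredients. One reduces an arbitrary approximating circuit to a list of walks. The other bounds, at an explicit exponential rate, the PageRank mass that any list must miss.

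The algorithm for the upper bound is not new in substance. It is the symmetric Gauss–Seidel method with the saving of Conrad and Wallach [7]. Its shortest path analogue is due to Yen [18], and Bannister and Eppstein [3] obtained a factor of three there by counting local minima in a random order. We use their idea to derive a rate for PageRank at every $m$.

Section II introduces the model. The lower bound is given in Section III and the two-way sweep in Section IV. Section V applies both to concrete webs, and Section VI concludes. Two technical proofs are in the Appendix.

*Notation:* Inequalities between vectors are entrywise, and $\mathbf 1$ is the vector of ones. The $j$th column of a matrix $X$ is $X_j$. For a vector $y$ and an index set $\mathcal D$, let $y(\mathcal D):=\sum_{i\in\mathcal D}y_i$.

## II. PageRank Computation without Subtraction

### A. The PageRank Problem

The web is a directed graph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$ and no self-links. Page $j$ has $n_j\ge1$ outgoing links. The hyperlink matrix $A$ has $a_{ij}=1/n_j$ if $j$ links to $i$, and $a_{ij}=0$ otherwise.

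Fix $m\in(0,1)$ and let $\alpha:=1-m$. For a probability vector $v$, the PageRank vector satisfies $x^*=\alpha Ax^*+mv$. Hence

$$
x^*=Pv,\qquad P:=m(I-\alpha A)^{-1}.
$$

A *walk* of length $r\ge0$ is a sequence $\pi=(i_0,\dots,i_r)$ of pages, each linking to the next. Its *mass* is

$$
\mu(\pi):=\frac{m\alpha^r}{n_{i_0}\cdots n_{i_{r-1}}}.
$$

By the Neumann series, $P_{ij}$ is the total mass of the walks from $j$ to $i$. The walks of length $r$ from a given page have total mass $m\alpha^r$. Thus all walks from that page have mass 1, and those longer than $K$ have mass $\alpha^{K+1}$.

### B. Subtraction-Free Schemes

**Definition 1.** A *scheme* is a finite acyclic directed graph whose arcs, called *wires*, have positive weights. It has $n$ input nodes without incoming wires and $n$ other nodes, the outputs, without outgoing wires. Input $j$ holds $v_j$. Every other node holds the weighted sum of its predecessors. The *size* of the scheme is its number of wires.

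A directed path in a scheme is called a *route*, and its weight is the product of the weights of its wires. The output vector is $\widetilde Pv$, where $\widetilde P_{ij}$ is the total weight of the routes from input $j$ to output $i$. We measure the error by

$$
\operatorname{err}:=\frac1n\sum_{j=1}^n\|\widetilde P_j-P_j\|_1 .
$$

A lower bound on this average is also a lower bound on the worst error over all $v$. Let $S(\varepsilon)$ be the least size of a scheme with $\operatorname{err}\le\varepsilon$.

Each algorithm in [15], started from $mv$ and stopped after finitely many steps, is a scheme once its page selections and groups are fixed. For example, $k$ synchronous steps have size $k|\mathcal E|+(k+1)n$ and error $\alpha^{k+1}$, which gives (1). The definition also admits overlapping or nested groups and sparse nonnegative factorizations of the group inverses. It excludes selection rules that depend on $v$.

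The vector $v$ must be an input, since otherwise the offline stage could store $x^*$. The same situation arises within a group in [15], whose inverse is applied to states that arrive at run time.

### C. Tree-Like Pages

Fix an integer $K\ge1$, and regard each link for the moment as an undirected edge. Two reciprocal links then form a cycle of length two. A page is *tree-like* if the pages within distance $3K$ of it induce a tree. Let $\gamma$ be the fraction of pages that are not tree-like, and put

$$
\zeta:=2\alpha^{K+1}+\gamma .
$$

For the webs in Section V, $\zeta$ is polynomially small in $n$.

Let $\Gamma_j$ be the set of pages reachable from $j$ by walks of length at most $K$. Suppose that $j$ is tree-like. A walk never traverses a link backwards, so these walks are paths in the tree. Each $i\in\Gamma_j$ is therefore reached by exactly one of them. We denote it by $\pi_{ji}$, and note that it repeats no page.

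## III. Lower Bound for Arbitrary Schemes

### A. Schemes with Nonnegative Weights

**Assumption 1.** Every page has exactly $d$ outgoing and $d$ incoming links.

Under this assumption, $|\mathcal E|=nd$. The expansion of the web is measured by $\sigma:=\|A-\mathbf 1\mathbf 1^T/n\|_2$.

Let $\lambda_+>0$ be the unique solution of

$$
\alpha^2\,\frac{e^{\lambda_+}-1}{\lambda_+}=1. \tag{2}
$$

Since $(e^\lambda-1)/\lambda=\int_0^1e^{\lambda x}dx>e^{\lambda/2}$ for $\lambda>0$, we have

$$
\lambda_+<4\ln(1/\alpha). \tag{3}
$$

The following is our main result.

**Theorem 1.** For every $m\in(0,1)$ and $\lambda>\lambda_+$, there are $d_0$ and $\sigma_0>0$ with the following property. If a web satisfies Assumption 1 with $d\ge d_0$ and $\sigma\le\sigma_0$, then, for every $K\ge1$, every scheme of size $s$ has

$$
\operatorname{err}\ \ge\ \frac{\alpha}{2}\,e^{-\lambda(1+s/|\mathcal E|)}-\zeta. \tag{4}
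$$

The proof passes through a covering problem. Consider a list $\omega_1,\dots,\omega_s$ of walks, called *segments*. A walk is *covered* by the list if it is a concatenation of initial parts of segments taken in increasing order of their indices. Walks of length zero are covered. Every initial part of a covered walk is covered as well.

The first lemma extracts such a list from a scheme. It does not need Assumption 1.

**Lemma 1.** For every scheme of size $s$, there is a list of $s$ segments such that each tree-like page $j$ satisfies

$$
\|\widetilde P_j-P_j\|_1\ge u_j-2\alpha^{K+1},
$$

where $u_j$ is the total mass of the uncovered walks starting at $j$.

*Proof:* We assign a page to each node and a segment to each wire.

For a node $g$, let $b_g\in\mathbb R^n$ have as its $i$th entry the total weight of the routes from $g$ to output $i$. Call $g$ *faithful* to a tree-like page $j$ if

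$$
b_g(\Gamma_j)>b_g(\mathcal V\setminus\Gamma_j).
$$

Suppose that $g$ is faithful to both $j$ and $j'$. Then $\Gamma_j$ and $\Gamma_{j'}$ intersect, since each carries more than half of $b_g$. In particular, $\Gamma_{j'}$ lies within distance $3K$ of $j$. The sets belonging to the pages to which $g$ is faithful are therefore pairwise intersecting subtrees of one tree. By the Helly property of subtrees, they have a page in common. Choose one and call it the *center* $o(g)$.

If $g$ is faithful to no page, choose its center arbitrarily. For output $i$, we can and do choose the center $i$. For input $j$, we override the rule and choose the center $j$. With these choices, every node that lies on a route from input $j$ and is faithful to $j$ has its center in $\Gamma_j$.

Next, take a wire $(g,g')$, and suppose that both centers lie in $\Gamma_j$ for some tree-like $j$. Let $y$ be the last common page of $\pi_{j,o(g)}$ and $\pi_{j,o(g')}$. The segment of the wire is the part of $\pi_{j,o(g')}$ from $y$ onward.

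This segment does not depend on $j$. The tree path from $o(g)$ to $o(g')$ runs against the links up to $y$ and along them afterwards, and the segment is this second portion. Any other admissible $j'$ has $\Gamma_{j'}$ inside the same tree, and so yields the same path. If there is no admissible $j$, give the wire a segment of length zero. Finally, list the segments so that the wires entering any node precede those leaving it.

Now fix a tree-like $j$. Let $g_0,\dots,g_r$ be a route from input $j$ whose nodes are all faithful to $j$. We claim that $\pi_{j,o(g_t)}$ is covered using only the segments of the first $t$ wires of the route. This is clear for $t=0$. The walk $\pi_{j,o(g_{t+1})}$ consists of an initial part of $\pi_{j,o(g_t)}$ followed by the segment of $(g_t,g_{t+1})$, so the claim follows by induction. Hence no such route ends at an output in

$$
\mathcal U_j:=\{i\in\Gamma_j:\ \pi_{ji}\text{ is not covered}\}.
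$$

Split every other route from input $j$ at its first node that is not faithful to $j$. Together, these routes contribute to $\widetilde P_j$ a nonnegative combination of vectors $b_g$ with $b_g(\Gamma_j)\le b_g(\mathcal V\setminus\Gamma_j)$. It follows that

$$
\widetilde P_j(\mathcal U_j)\le\widetilde P_j(\mathcal V\setminus\Gamma_j).
$$

The two sets are disjoint, and therefore

$$
\begin{aligned}
\|\widetilde P_j-P_j\|_1
&\ge (P_j-\widetilde P_j)(\mathcal U_j)+(\widetilde P_j-P_j)(\mathcal V\setminus\Gamma_j)\\
&\ge P_j(\mathcal U_j)-P_j(\mathcal V\setminus\Gamma_j).
\end{aligned}
$$

The walks from $j$ longer than $K$ have mass $\alpha^{K+1}$. Thus $P_j(\mathcal U_j)\ge u_j-\alpha^{K+1}$ and $P_j(\mathcal V\setminus\Gamma_j)\le\alpha^{K+1}$. ∎

The second lemma says that every list misses a definite mass. Its proof is in Appendix A.

**Lemma 2.** For every $m\in(0,1)$ and $\lambda>\lambda_+$, there are $d_0$ and $\sigma_0>0$ such that, under Assumption 1 with $d\ge d_0$ and $\sigma\le\sigma_0$, every list of $s$ segments satisfies

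$$
\frac1n\sum_{j=1}^n u_j\ \ge\ \frac{\alpha}{2}\,e^{-\lambda(1+s/|\mathcal E|)} .
$$

*Proof of Theorem 1:* Sum the inequality of Lemma 1 over the tree-like pages. The remaining $\gamma n$ pages have $u_j\le1$, so

$$
\operatorname{err}\ge\frac1n\sum_{j=1}^n u_j-\gamma-2\alpha^{K+1}.
$$

Lemma 2 now gives (4). ∎

The factor four arises as follows. Trace a random walk backwards through the list. The list may be arranged so that the last link of the walk was used very recently. By expansion, however, the link before it is almost uniformly distributed, and a uniformly chosen link was last used about $|\mathcal E|/2$ or more positions earlier on average. Two steps of the walk thus consume half a pass over the links. Long segments, which correspond to precomputed shortcuts, help little because very few walks follow any one of them.

The right-hand side of (4) is convex in $s$. By Jensen's inequality, (4) therefore also holds for the expected error and expected size of a random scheme, such as a gossip algorithm.

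### B. Generalization to Weights of Either Sign

Nonnegativity was needed only to locate the nodes of a scheme in the web. In a distributed algorithm, their locations are given.

Define a *signed distributed scheme* as in Definition 1, but with arbitrary real weights and with each node assigned to a page. Input $i$ and output $i$ belong to page $i$. Each wire either stays within a page or follows a link, and in the latter case it is a *message*. Linear iterations with over-relaxation or momentum are of this type.

**Proposition 1.** Under the hypotheses of Theorem 1, consider a signed distributed scheme in which every route contains at most $K$ messages. Then (4) holds with $s$ equal to the number of messages.

*Proof:* List the messages in an order consistent with the scheme, and regard each as a segment of length one. A route from input $j$ to output $i$ traces a covered walk from $j$ to $i$ of length at most $K$. For tree-like $j$, we thus have $\widetilde P_{ij}=0$ for all $i\in\mathcal U_j$. Hence $\|\widetilde P_j-P_j\|_1\ge u_j-\alpha^{K+1}$, and we conclude as in Theorem 1. ∎

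## IV. A Distributed Algorithm Based on Two-Way Sweeps

We now show that most of the gain permitted by Theorem 1 can be realized. In [15], a selected page transmits over all of its outgoing links. Here it transmits over two parts of them at different times.

**Algorithm 1 (Two-Way Sweeps).**

1. Each page draws an independent uniform label in $[0,1]$. A link is *upward* if it leads to a larger label, and *downward* otherwise. Page $i$ sets $y_i^\uparrow=y_i^\downarrow=0$.
2. In the upward pass, the pages act in increasing order of their labels. Page $i$ replaces $y_i^\uparrow$ by the sum of the values received in this pass. It then sets $x_i=mv_i+y_i^\uparrow+y_i^\downarrow$ and sends $\alpha x_i/n_i$ over each of its upward outgoing links.
3. The downward pass is the same, with the order reversed and with $y_i^\downarrow$ and downward links in place of $y_i^\uparrow$ and upward links.
4. Steps 2 and 3 form one sweep and are repeated. The state after $k$ sweeps is $x(k)$.

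Each link carries one message per sweep. For fixed labels, $k$ sweeps form a scheme of size at most $k(|\mathcal E|+6n)+n$.

Let $\theta\in(0,\pi/2)$ and $\lambda_->0$ be defined by

$$
\theta\cot\theta=\alpha,\qquad e^{-\lambda_-}=\cos^2\theta. \tag{5}
$$

**Theorem 2.** On every web without self-links, Algorithm 1 has the following properties for $k\ge1$:

(i) $x(k)\le x(k+1)\le x^*$, and $x(k)\to x^*$ as $k\to\infty$.

(ii) $\mathbb E[\operatorname{err}]\le\alpha^{-1}e^{-\lambda_-k}+\zeta$, where the expectation is over the labels.

*Proof:* (i) Let $\mathcal W_t$ be the set of walks that can be split into $t$ possibly empty runs of links, alternately upward and downward, beginning with an upward run. We claim that, after $t$ passes, $x_i$ is the sum of $v_j\mu(\pi)$ over all $j$ and all walks $\pi\in\mathcal W_t$ from $j$ to $i$.

Use induction over the passes and, within a pass, over the pages. Suppose that pass $t$ is upward, the other case being symmetric. The walk of length zero contributes $mv_i$. A walk ending with an upward link lies in $\mathcal W_t$ exactly when it does so with that link removed, so these walks contribute the new $y_i^\uparrow$. A walk ending with a downward link lies in $\mathcal W_t$ exactly when it lies in $\mathcal W_{t-1}$, so these walks contribute the stored $y_i^\downarrow$. This proves the claim. The sets $\mathcal W_t$ increase and exhaust all walks, which gives (i).

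(ii) A *valley* of a walk is a downward link followed immediately by an upward link. Every walk with fewer than $k$ valleys lies in $\mathcal W_{2k}$.

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$. Let $V_r$ be the number of indices $0<t<r$ with $\xi_{t-1}>\xi_t<\xi_{t+1}$, and let $\tau$ be the first $r$ with $V_r=k$. A walk of length at most $K$ from a tree-like page $j$ repeats no page, so its labels are independent. Consequently,

$$
\mathbb E\|\widetilde P_j-P_j\|_1\le\sum_{r\ge0}m\alpha^r\operatorname{Prob}\{V_r\ge k\}+\alpha^{K+1}
=\mathbb E[\alpha^\tau]+\alpha^{K+1}. \tag{6}
$$

Define

$$
h^\uparrow(\xi):=\cos\bigl(\theta(1-\xi)\bigr),\qquad h^\downarrow(\xi):=\frac{\cos(\theta\xi)}{\cos\theta}.
$$

Direct integration, using (5), gives

$$
h^\uparrow(\xi)=\alpha\!\int_\xi^1\! h^\uparrow+\alpha\!\int_0^\xi\! h^\downarrow,\qquad
h^\downarrow(\xi)=\alpha e^{\lambda_-}\!\int_\xi^1\! h^\uparrow+\alpha\!\int_0^\xi\! h^\downarrow .
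$$

Let $h_r=h^\uparrow$ if $r=0$ or $\xi_r>\xi_{r-1}$, and $h_r=h^\downarrow$ otherwise. The two identities say that

$$
Z_r:=\alpha^r e^{\lambda_-V_r}h_r(\xi_r)
$$

is a martingale. It is positive, with $\mathbb E Z_0=(\sin\theta)/\theta$.

The step at time $\tau$ is upward and $h^\uparrow\ge\cos\theta$, so $Z_\tau\ge\alpha^\tau e^{\lambda_-k}\cos\theta$. Optional stopping yields

$$
\mathbb E[\alpha^\tau]\le\frac{\tan\theta}{\theta}\,e^{-\lambda_-k}=\alpha^{-1}e^{-\lambda_-k}.
$$

Substitute this into (6) and average over $j$. By (i), each page that is not tree-like contributes an error of at most 1. ∎

## V. Examples

### A. Random and Explicit Webs

The hypotheses of Theorem 1 are typical for regular webs of large degree. The next lemma is proved in Appendix B.

**Lemma 3.** For each $d\ge12$, there is $c_1>0$ such that, with $K=\lfloor c_1\ln n\rfloor$, the bounds $\sigma\le3/\sqrt d$ and $\gamma\le n^{-1/2}$ hold in both of the following cases:

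(i) with probability tending to 1 as $n\to\infty$, for a uniformly random web satisfying Assumption 1;

(ii) for an explicit infinite family of webs satisfying Assumption 1, if $d+1$ is a prime congruent to 1 modulo 4.

Put $\kappa_\pm:=\lambda_\pm/\ln(1/\alpha)$. Both theorems can now be expressed through the best possible gain over (1).

**Corollary 1.** Fix $m\in(0,1)$ and $\eta>0$. For every sufficiently large $d$, there are $c,\varepsilon_0>0$ such that all sufficiently large webs satisfying Assumption 1 and the bounds of Lemma 3 have

$$
\kappa_--\eta\ \le\ \frac{S_0(\varepsilon)}{S(\varepsilon)}\ \le\ \kappa_++\eta
\qquad\text{for } n^{-c}\le\varepsilon\le\varepsilon_0 .
$$

*Proof:* Take $\lambda=(\kappa_++\eta/2)\ln(1/\alpha)$. For large $d$, Theorem 1 applies. For small $c$ and large $n$, we have $\zeta\le n^{-c}/2\le\varepsilon/2$. Then (4) gives

$$
S(\varepsilon)\ge|\mathcal E|\Bigl(\frac1\lambda\ln\frac{\alpha}{3\varepsilon}-1\Bigr).
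$$

In Theorem 2, some choice of labels has an error no larger than the expectation. Hence

$$
S(\varepsilon)\le\Bigl(1+\frac7d\Bigr)|\mathcal E|\,\Bigl\lceil\frac1{\lambda_-}\ln\frac{2}{\alpha\varepsilon}\Bigr\rceil .
$$

The claim follows for large $d$ and small $\varepsilon_0$. ∎

### B. Values of the Constants

By (3), $\kappa_+<4$ for every $m$. Expanding (2) and (5) at $m=0$ gives $\lambda_+=4m+O(m^2)$ and $\lambda_-=3m+O(m^2)$. Some rounded values follow.

| $m$ | Attained gain $\kappa_-$ | Upper limit $\kappa_+$ |
|---|---|---|
| $0.5$ | 2.686 | 3.371 |
| $0.15$ | 2.909 | 3.805 |
| $\to0$ | 3 | 4 |

For $m=0.15$, the synchronous algorithm multiplies the error by $0.85$ per $|\mathcal E|$ operations. In the regime of Corollary 1 and in the limit of large $d$, two-way sweeps achieve about $0.623$, and no scheme achieves less than about $0.539$.

The corollary also bears on the group update in [15]. Taking $\varepsilon=n^{-c}$ shows that applying $(I-\alpha A)^{-1}$ exactly without subtraction takes $\Omega(n\log n)$ operations on a web with $O(n)$ links. If a group has this link structure, no nonnegative factorization of its inverse has size linear in its number of links.

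These conclusions are asymptotic. The degree $d_0$ produced by our proof is very large, and we have not tried to reduce it. The results are consistent with the gains observed in [15], where the data contain densely linked groups. They show that such gains depend on the structure of the web.

## VI. Conclusion

We have bounded the combined benefit of scheduling, clustering and offline computation for linear PageRank algorithms without subtraction. On typical regular webs of large degree, and for accuracies from a small constant down to $n^{-c}$, the best gain over the synchronous algorithm lies asymptotically between $\kappa_-$ and $\kappa_+<4$. We have not determined the exact constant, and two-way sweeps may be optimal. It is also open whether the lower bound holds for webs with reciprocal links, and whether Proposition 1 holds without its limit on the routes.

## Appendix

### A. Proof of Lemma 2

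We cut the list into short blocks. By induction over the blocks, we construct measures on uncovered walks that are too evenly spread for long segments to affect them much.

*Parameters.* Let $C:=e^\lambda$. Since $\lambda>\lambda_+$, we have $\alpha^2(C-1)/\lambda>1$. Choose $\delta_0\in(0,1/2)$ so that, for all $0<\delta\le\delta_0$,

$$
\alpha^2\Bigl(e^{-\lambda\delta}\,\frac{C-1}{\lambda}-2C\delta\Bigr)\ge1+2\delta,\qquad(1-\delta^2)e^{-\lambda\delta}\ge\frac12. \tag{7}
$$

Then choose $d_0\ge\max\{2C,1/\delta_0\}$ and $\sigma_0>0$ so that

$$
\frac{\sigma_0^2C^2}{\delta^2}+\frac{2C^3}{d_0\delta}\le\delta^2\qquad\text{for }\delta_0/2\le\delta\le\delta_0. \tag{8}
$$

Set $\delta:=\lfloor\delta_0|\mathcal E|\rfloor/|\mathcal E|$, which lies in this interval, and $B:=\lfloor1/\delta\rfloor$.

Divide the list into consecutive blocks $1,\dots,T$ of $\delta|\mathcal E|$ segments each, the last possibly shorter. Then $\delta T\le s/|\mathcal E|+\delta$. Blocks with index at most zero are empty. A walk is *$t$-covered* if it is covered using only blocks with index at most $t$.

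*The induction claim.* Let $M_t:=\alpha C^{-1}e^{-\lambda\delta t}$. Call page $i$ *good at time $t$* if there is a nonnegative measure $\nu_{i,t}$ on the walks ending at $i$ such that:

(a) $\nu_{i,t}(\pi)\le\mu(\pi)$ for every $\pi$, and $\nu_{i,t}$ vanishes on $t$-covered walks;

(b) its total mass is $M_t$;

(c) for every walk $\omega$ of length $r\ge1$, the walks having $\omega$ as their final part have measure at most $(C/d)^rM_t$.

We show that, for $-B\le t\le T$, at most $\delta^2n$ pages fail to be good at time $t$.

For $-B\le t\le0$, we have $M_t\le\alpha$, and no walk of positive length is $t$-covered. By Assumption 1, the walks of positive length ending at $i$ have mass $\alpha$. Those with a prescribed final part of length $r\ge1$ have mass $(\alpha/d)^r$. Thus $(M_t/\alpha)\mu$, restricted to the walks of positive length ending at $i$, satisfies (a)–(c). Every page is therefore good.

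Now let $t\ge1$, and assume the claim at times $t-B,\dots,t-1$.

*Step 1: Ages of links.* The *age* $a(\ell)$ of a link $\ell$ is the least $a\in\{0,\dots,B-1\}$ such that some segment of block $t-a$ begins with $\ell$. If there is no such $a$, the age is $B$.

For each integer $0\le a\le B$, the fraction of links with age less than $a$ is at most $a\delta$. When the links are sorted by age, the link at relative position $x\in(0,1)$ therefore has age at least $x/\delta-1$. Hence

$$
\frac1{|\mathcal E|}\sum_{\ell}e^{\lambda\delta a(\ell)}\ge e^{-\lambda\delta}\int_0^1e^{\lambda x}dx=e^{-\lambda\delta}\,\frac{C-1}{\lambda}.
$$

Call a link $\ell=(w,u)$ from $w$ to $u$ *usable* if $a(\ell)\ge1$ and $w$ is good at time $t-a(\ell)$. The fraction of links that are not usable is at most $\delta+B\delta^2\le2\delta$.

Let $f(\ell):=e^{\lambda\delta a(\ell)}$ for usable links, and $f(\ell):=0$ otherwise. Then $0\le f\le C$. By (7), the mean $\bar f$ of $f$ over all links satisfies

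$$
\alpha^2\bar f\ge1+2\delta. \tag{9}
$$

*Step 2: Extension by two links.* Fix a page $i$. For every walk $(w,u,i)$ whose link $\ell=(w,u)$ is usable, take the measure $\nu_{w,t-a(\ell)}$, append $u,i$ to each of its walks, and multiply it by $(\alpha/d)^2$. Let $\nu_i'$ be the sum of these measures.

Their supports are disjoint, and appending two links multiplies $\mu$ by $(\alpha/d)^2$. Thus $\nu_i'\le\mu$.

The measure $\nu_i'$ also satisfies (c). Indeed, $M_{t-a(\ell)}\le CM_t$. For $r\ge2$, properties (b) and (c) at time $t-a(\ell)$ give the bound

$$
(\alpha/d)^2(C/d)^{r-2}\,CM_t\le(C/d)^rM_t .
$$

For $r=1$, summing over the $d$ choices of $w$ gives at most $d(\alpha/d)^2CM_t\le(C/d)M_t$.

Let $F_u$ be the average of $f$ over the links entering $u$. The total mass of $\nu_i'$ is $\alpha^2(AF)_iM_t$. The vector $F$ has mean $\bar f$, so

$$
\|AF-\bar f\mathbf 1\|_2\le\sigma\|F\|_2\le\sigma C\sqrt n .
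$$

Thus $(AF)_i\ge\bar f-\delta$ for all but $n\sigma^2C^2/\delta^2$ pages. At every page where this inequality holds, (9) shows that $\nu_i'$ has mass at least $(1+\delta)M_t$.

*Step 3: Long segments.* Delete from $\nu_i'$ every walk that ends with $\omega$ followed by one more link, where $\omega$ is an initial part of length $r\ge2$ of a segment in one of the blocks $t-B+1,\dots,t$.

These blocks contain at most $B\delta|\mathcal E|\le nd$ segments. Each segment has at most one initial part of each length, and there are $d$ choices for the following link. By (c) and $d\ge2C$, the deleted mass, summed over all $i$, is at most

$$
nd\cdot d\sum_{r\ge2}(C/d)^{r+1}M_t\le\frac{2C^3}{d}\,nM_t .
$$

Hence at most $2C^3n/(d\delta)$ pages lose more than $\delta M_t$.

By Step 2 and (8), all but $\delta^2n$ pages retain a mass of at least $M_t$. At each such page, scale the remaining measure down to mass $M_t$, and call the result $\nu_{i,t}$. It satisfies (b), (c) and $\nu_{i,t}\le\mu$.

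*Step 4: The remaining walks are not $t$-covered.* A walk $\pi$ in the support of $\nu_{i,t}$ consists of a walk $\pi'$ followed by two links $\ell=(w,u)$ and $(u,i)$, where $\pi'$ is not $(t-a(\ell))$-covered.

Suppose that $\pi$ is $t$-covered. Consider the piece of the concatenation that contains this occurrence of $\ell$, and let $t'\le t$ be its block. Truncating the concatenation shows that $\pi'$ is $t'$-covered. Therefore

$$
t'>t-a(\ell)\ge t-B.
$$

If the piece begins at this occurrence of $\ell$, then $a(\ell)\le t-t'$, which is a contradiction. Otherwise, the piece cut off after $\ell$ is an initial part of length at least two of a segment in block $t'$. In that case, $\pi$ was deleted in Step 3, which is again a contradiction. This proves (a) and completes the induction.

*Conclusion.* At time $T$, the measures of different good pages have disjoint supports, and these supports consist of uncovered walks. By (a), (b) and (7),

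$$
\frac1n\sum_{j}u_j\ge(1-\delta^2)M_T\ge(1-\delta^2)\,\alpha e^{-\lambda}e^{-\lambda\delta}e^{-\lambda s/|\mathcal E|}\ge\frac\alpha2\,e^{-\lambda(1+s/|\mathcal E|)}. \qquad∎
$$

### B. Proof of Lemma 3

Cycles are understood without regard to the directions of the links. A breadth-first search shows that a page which is not tree-like lies within distance $3K$ of a cycle of length at most $6K+1$.

(i) Give each page $d$ outgoing and $d$ incoming link ends, and match the outgoing ends with the incoming ones uniformly at random. For fixed $d$, the probability of having neither self-links nor parallel links is bounded away from zero [5]. Conditioned on this event, the web is uniform.

For a uniformly random $d$-regular bipartite graph, the second largest eigenvalue is at most $2\sqrt{d-1}+o(1)$ with probability tending to 1 [4]. The matrix $dA$ is the biadjacency matrix of such a graph conditioned on a zero diagonal, and this event has probability bounded away from zero. Hence $\sigma\le3/\sqrt d$ with probability tending to 1.

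In the matching model, a cycle of length $l\le nd/2$ is specified by $l$ pages and two link ends at each. The expected number of such cycles is therefore at most

$$
n^l(2d)^{2l}\bigl(2/(nd)\bigr)^l=(8d)^l .
$$

At most $l(2d)^{3K+1}$ pages lie within distance $3K$ of one of them. The expected number of pages that are not tree-like is thus $d^{O(K)}$, which is at most $n^{1/4}$ when $c_1$ is small. Markov's inequality gives $\gamma\le n^{-1/2}$ with probability tending to 1, also after conditioning.

(ii) Let $p=d+1$, and let $q\equiv1\pmod{4p}$ be a large prime. Lubotzky, Phillips and Sarnak [13] construct a $(p+1)$-regular undirected graph $H$ on $n=q(q^2-1)/2$ vertices. Its girth is at least $2\log_pq$, and its adjacency matrix has norm at most $2\sqrt p$ on the orthogonal complement of $\mathbf 1$.

The degree of $H$ is even, so by Petersen's theorem it has a spanning union of disjoint cycles. Orient these cycles to obtain a permutation $\varphi$ of the vertices, and remove their edges to obtain a $d$-regular graph $H'$. Let page $u$ link to the $d$ neighbors of $\varphi(u)$ in $H'$. Then Assumption 1 holds. The matrix $dA$ is the adjacency matrix of $H'$ times a permutation matrix, so

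$$
\sigma\le\frac{2\sqrt p+2}{p-1}\le\frac3{\sqrt d}.
$$

Take a cycle of length $l$ in this web, and replace each link $(u,w)$ by the path $u,\varphi(u),w$ in $H$. Whenever two consecutive links of the cycle leave the same page $u$, remove the excursion $\varphi(u),u,\varphi(u)$. The result is a closed walk in $H$ that never immediately retraces an edge, and its length is between $l$ and $2l$. Hence

$$
l\ge\log_pq\ge\tfrac13\log_pn .
$$

For small $c_1$ and large $q$, every page is therefore tree-like. ∎
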